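# THE PRICE OF NONNEGATIVITY IN THE INTEGRATED BIAS–VARIANCE TRADE-OFF: THE CRITICAL SMOOTHNESS IS FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider compactly supported densities on $R^d$ in a sufficiently large Hölder ball of known smoothness $\beta>2$, with zeros allowed. Higher order kernels attain $L^2$ bias of order $h^\beta$ at integrated variance $1/(nh^d)$. It is shown that nonnegative estimators can do the same, for all $h\le1$ with $nh^d\ge\log n$, if and only if $\beta\le4$. In that case the estimators can be probability densities. If unit mass is not required, $h\to0$ and $nh^d/\log n\to\infty$, they lose nothing even in the leading constants. For $\beta>4$, every nonnegative estimator loses a power of $n$ at small enough $h$. For $d=1$ the exact power is found for every $\beta$.

**AMS Subject Classification:** 62G07, 62C20.

**Key words and phrases:** Negative kernel mass, higher order kernels, bias–variance trade-off, undersmoothing.

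## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $R^d$. Fix $\beta>2$ and let $k$ be the largest integer smaller than $\beta$. The class $\mathcal F$ consists of the densities that vanish outside $\Omega=[-1,1]^d$, have partial derivatives up to order $k$ bounded by $L$, and have $k$-th derivatives that are Hölder continuous on $R^d$ with exponent $\beta-k$ and constant $L$. The radius $L$ is at least a constant $L_0(\beta,d)$. No lower bound is imposed on $f$.

The MISE of an estimator $\hat f$ is the sum of

$$\mathrm{IB}^2=\int(E_f\hat f(x)-f(x))^2dx\qquad\text{and}\qquad\mathrm{IVAR}=\int\mathrm{Var}_f\hat f(x)\,dx.$$

A *higher order kernel* will mean a bounded, compactly supported $K$ with $\int Kp=p(0)$ for all polynomials $p$ of degree at most $k$. With bandwidth $h$, its estimator $\hat f_K$ has $\mathrm{IB}=O(h^\beta)$ and $\mathrm{IVAR}=O(1/(nh^d))$. Such a kernel must have negative mass.

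Sturgeon [13] asked whether the negative values can be removed while the small bias is kept and the variance is not increased. For order four he proposed nonnegative kernels of variable mass. These masses depend on the unknown $f$, and the effect of estimating them was left aside. Since a change of bandwidth exchanges bias for variance, the comparison is made here at a fixed variance. Put

$$b_n(h)=\inf\Big\{\sup_{f\in\mathcal F}\mathrm{IB}:\ \sup_{f\in\mathcal F}\mathrm{IVAR}\le\frac1{nh^d}\Big\},$$

the infimum being over all estimators, linear or not. Let $b_n^+(h)$ and $b_n^*(h)$ be the infima over nonnegative estimators and over estimators that are probability densities. Then $b_n\le b_n^+\le b_n^*$, and $b_n(h)$ is of order $h^\beta$ for $h\le1$. Two questions arise:

(1) When do $b_n^+$ and $b_n^*$ have the same order as $b_n$?

(2) When they do not, how much larger are they?

At the MISE-optimal bandwidth, question (1) is settled by Gajek [5], whose projection onto the densities cannot increase MISE. The difficulty lies in undersmoothing, where the bias must be far smaller than the noise. Simple truncation then fails. If $f$ equals $1/(nh^d)$ on a fixed ball, a kernel window holds a single observation, lying in the negative part of $K$, with probability bounded away from zero. The positive part of $\hat f_K$ therefore has bias of order $1/(nh^d)$ there, which exceeds $h^\beta$ once $h<n^{-1/(\beta+d)}$. Terrell and Scott [14], Jones, Linton and Nielsen [9], and Hall and Turlach [8] reduce bias by multiplicative corrections or by weights. These corrections divide by the density, so their expansions are not uniform near its zeros.

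Regarding question (2), Rosenblatt [12] showed that no nonnegative estimator is unbiased for all continuous densities. Quantitative bias–variance bounds for unrestricted estimators in Gaussian white noise are due to Low [10] and, for integrated criteria, to Derumigny and Schmidt-Hieber [3]. They do not detect a sign constraint.

Here it is shown, in every dimension, that $b_n^+(h)$ and $b_n^*(h)$ are of order $h^\beta$ throughout the range $(\log n/n)^{1/d}\le h\le1$ if and only if $\beta\le4$ (Corollary 7.1). For $\beta\le4$, $h\to0$ and $nh^d/\log n\to\infty$, any higher order kernel estimator can be replaced by a nonnegative estimator with no increase in the leading term of IB or IVAR (Theorem 6.2). For $d=1$, every $\beta>2$ and $0<s<1$, both $b_n^+(n^{-s})$ and $b_n^*(n^{-s})$ equal $n^{-\rho+o(1)}$, where

$$\rho=\min\Big\{\beta s,\ \ 2s+\frac{3\beta-2}{\beta+1},\ \ 2s+\frac52\Big\}.\tag{1.1}$$

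Strong undersmoothing is what averaging requires. If $N$ observations are split into groups of size $n$ and the group estimates are averaged, the MISE is $\mathrm{IB}^2+(n/N)\mathrm{IVAR}$. With $n$ of order $N^{d/(2\beta+d)}\log N$, nonnegative group estimates can thus give the minimax MISE $N^{-2\beta/(2\beta+d)}$ over $\mathcal F$ exactly when $\beta\le4$.

The constructions develop two ideas from [13]: negative mass can be absorbed by nearby positive mass, and kernel asymmetry can do part of its work. Local absorption is also used for Monte Carlo weights by Andersen and Maier [1], and bandwidths adapted to low density regions by Patschkowski and Rohde [11]. The zeros of $f$ are handled by an integral inequality for Hessians of nonnegative functions (Proposition 4.1). The lower bound extrapolates the mean of an estimator to a "density" that dips slightly below zero.

The estimators use $\beta$ and $L$ and are not meant as practical algorithms. For $\beta>4$, a logarithmic gap remains when $d=1$, and no matching upper bound is proved when $d\ge2$.

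## 2. PRELIMINARIES

The closed unit ball is $U$, the law with density $f$ is $P_f$, and $y_\pm=\max(\pm y,0)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\beta,d,L$ and, where one appears, the kernel. Throughout, $n$ is large.

Fix a smooth density $F$ supported in $\Omega\cap\{x_1\ge3/4\}$, and take $L_0$ to be twice the smallest radius for which $F\in\mathcal F$.

**DEFINITION 2.1.** Put $\omega=2\beta/(2\beta+d)$. The exponents $\gamma$ and $\alpha$, related by $(d+4)\gamma=2d\alpha+4$, are as follows.

| Range | $\gamma$ | $\alpha$ |
|---|---|---|
| $\beta\le4$ | $\dfrac{2\beta}{d+4}$ | $\dfrac{\beta-2}{d}$ |
| $\beta>4,\ d\ge2$ | $\dfrac{2\beta}{\beta+d}$ | $\dfrac{\beta(d+2)-2d}{d(\beta+d)}$ |
| $\beta>4,\ d=1$ | $\min\Big\{\dfrac{2\beta}{\beta+1},\dfrac95\Big\}$ | $\min\Big\{\dfrac{3\beta-2}{\beta+1},\dfrac52\Big\}$ |

A direct calculation gives

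$$\frac{\beta-2}{\beta+d}\le\alpha\le\frac{\beta-2}{d},\tag{2.1}$$

and the second inequality is strict exactly when $\beta>4$.

The next result is the density analog of a bound in [3]. Its proof uses the integration by parts behind the van Trees inequality (cf. [7]).

**PROPOSITION 2.1.** *For $0<h\le1$, $b_n(h)\asymp h^\beta$.*

Proof. The upper bound is attained by $\hat f_K$ with bandwidth $Ch$.

For the lower bound, take $N\asymp r^{-d}$ orthonormal functions $\psi_j$ that are disjoint translates of a smooth bump of width $r$ and integral zero, placed where $F\ge c$. With $s=cr^{\beta+d/2}$, the densities $F+s\sum\theta_j\psi_j$ belong to $\mathcal F$ and are at least $F/2$ for $\theta\in[-1,1]^N$.

Let $T_j=\int\hat f\psi_j$ and $B_j=E_\theta T_j-s\theta_j$. The Cramér–Rao inequality gives $(s+\partial_jB_j)^2\lesssim ns^2\mathrm{Var}_\theta T_j$. Under the prior density $\prod\cos^2(\pi\theta_j/2)$, integration by parts gives $(E\,\partial_jB_j)^2\lesssim EB_j^2$. Hence $s^2\lesssim ns^2E\,\mathrm{Var}_\theta T_j+EB_j^2$. Summing over $j$ and using Bessel's inequality, we get $Ns^2\lesssim s^2h^{-d}+\sup\mathrm{IB}^2$. Take $r$ to be a small multiple of $h$. ∎

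For a function $\phi$ on $R^d$, let $[\phi]$ be the $(\beta-k)$-Hölder seminorm of its $k$-th derivatives. If $f\in\mathcal F$ and $A$ is a matrix, then $[f(x+A\,\cdot)]\lesssim\|A\|^\beta$.

**LEMMA 2.1.** *With $V$ ranging over the balls contained in $U$,*
$$\max_{j\le k}\ \sup_{4U}|D^j\phi|\lesssim[\phi]+\sup_V\Big|\int_V\phi\Big|.$$

Proof. On $4U$, the function $\phi$ and its derivatives differ by $O([\phi])$ from the Taylor polynomial of degree $k$ at $0$ and its derivatives. On the finite-dimensional space of such polynomials, $\sup_V|\int_V\cdot\,|$ is a norm. ∎

**CONDITION 2.1.** Put $m=n/(\Lambda\log n)$. Errors of the form $n^{C-c\Lambda}$ will occur, with $c,C$ independent of $\Lambda$. The constant $\Lambda$ is chosen so large that all of them are at most $n^{-2\beta-2}$.

**DEFINITION 2.2.** For $f,g\in\mathcal F$, write $f\sim g$ if $|P_f(V)^{1/2}-P_g(V)^{1/2}|\le m^{-1/2}$ for every ellipsoid $V$.

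Since the members of $\mathcal F$ are uniformly Lipschitz, $f\sim g$ implies $\|f-g\|_\infty=o(1)$, uniformly.

**LEMMA 2.2.** *There is a pilot estimator $\hat g$, with countably many values in $\mathcal F$, such that $P_f(\hat g\not\sim f)\le n^{C-c\Lambda}$ for all $f\in\mathcal F$.*

Proof. Let $P_n$ be the empirical measure. Over a class of sets with shatter coefficient $s(\cdot)$, each of $\sup(P_f-P_n)/\sqrt{P_f}$ and $\sup(P_n-P_f)/\sqrt{P_n}$ exceeds $\varepsilon$ with probability at most $4s(2n)e^{-n\varepsilon^2/4}$ (Vapnik and Chervonenkis; cf. [2], Theorem 5.1). For ellipsoids, $s(2n)\le n^C$. So $\sup_V|\sqrt{P_n(V)}-\sqrt{P_f(V)}|\le m^{-1/2}/3$ with the required probability.

Fix an $L^1$-dense sequence in $\mathcal F$. Let $\hat g$ be its first member $g$ with $\sup_V|\sqrt{P_n(V)}-\sqrt{P_g(V)}|\le2m^{-1/2}/3$, or $F$ if there is none. ∎

## 3. LOCAL ABSORPTION OF NEGATIVE KERNEL MASS

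In Sections 3–5 a value $g\in\mathcal F$ of the pilot is fixed. Statistics may depend on $g$, and risk bounds are asserted for every $f\sim g$. Fix also $\mu$ with

$$n^{-2\beta-2}\le\mu\le4/n,\tag{3.1}$$

and put $\nu=\mu m\le1$. Note that $\mu\log n=o(\mu^\omega)$. The risk of a statistic $T$ at $x$ is

$$R(x)=(E_fT-f(x))^2+\mu n\,\mathrm{Var}_fT.$$

**DEFINITION 3.1.** A statistic is *regular at $x$* if it is a sum of at most two terms $(n^{-1}\sum_i\kappa(X_i))_+$ with
$$|\kappa(y)|\lesssim\min\{n^C,\ n^{d/(2d+4)}|y-x|^{-d}\}.$$
An estimator is *tuned to $g$* if it is regular at each $x\in\Omega$, vanishes outside $\Omega$, and satisfies, for all $\delta>0$,

$$\int_{\Omega\cap\{g\le\delta\}}R(x)\,dx\lesssim(\delta^\omega+o(1))\mu^\omega+\nu^{4/(d+4)}m^{-\gamma}.\tag{3.2}$$

Here $o(1)$ is uniform in $f,g,\mu,\delta$. All choices made below are Borel functions of $x$.

**DEFINITION 3.2.** A number $a>0$ and a positive definite matrix $A$ form a *window at $x$* if
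$$\|A\|^\beta\lesssim a\lesssim1,\qquad g\lesssim a\ \text{ on }x+AU,\qquad M:=ma\det A\ge1,\qquad\frac{\|A\|^d}{\det A}\lesssim n^{d/(2d+4)}.$$

For a window, $P_f(x+AU)\le2P_g(x+AU)+2/m\lesssim a\det A$. Lemma 2.1 then shows that

$$\phi(y)=f(x+Ay)/a\quad\text{satisfies}\quad\max_{j\le k}\sup_U|D^j\phi|\lesssim1.\tag{3.3}$$

**LEMMA 3.1.** *Let $(a,A)$ be a window at $x$, and put $\eta=\|A\|^\beta/a$.*

(a) *Some regular statistic has $R(x)\lesssim a^2\nu^{4/(d+4)}$.*

(b) *There is a constant $M_0>1$ such that, if $a=g(x)$ and $M\ge M_0$, some regular statistic has*
$$R(x)\lesssim a^2\Big[\frac\nu M+\eta^{2d/(2\beta+d)}\Big(\frac\nu M\Big)^\omega+\eta^{2d/(d+4)}\nu^{4/(d+4)}M^{-2\beta/(d+4)}\Big]+\mu.$$

Proof. For $t\le1$ let $S_t=P_n(x+tAU)/|tAU|$. By (3.3) and symmetry, its bias is $O(at^2)$, and $\mu n\mathrm{Var}\,S_t\lesssim a^2\nu/(Mt^d)$. The choice $t=\nu^{1/(d+4)}$ proves (a).

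For (b), the averages of $f/a$ and $g/a$ over $x+sAU$ are within $O(s^2)$ of $\phi(0)$ and $1$, respectively. Their square roots differ by $O((Ms^d)^{-1/2})$. Taking $s$ small and then $M_0$ large gives $\phi(0)\ge1/2$.

Let $t\le t_0$, a small constant, and put $u=t+M^{-1/d}$ and $\tau=t^2/u^2$. Let $w$ be the polynomial of degree at most $k$ on $U$, extended by zero, such that
$$\int_Uwp=p(0)+\frac{1-\tau}{\tau}\Big(p(0)-\operatorname{avg}_{(t/u)U}p\Big)$$
for all $p$ of degree at most $k$. This functional is uniformly bounded, so $|w|\lesssim1$. Also $\int w=1$. Define
$$W=\frac1{nu^d\det A}\sum_iw\big(A^{-1}(X_i-x)/u\big),\qquad T=(1-\tau)S_t+\tau W_+.$$

The kernel of $(1-\tau)S_t+\tau W$ reproduces polynomials of degree $k$. Since $[\phi]\lesssim\eta$, the bias of this linear statistic is $O(a\eta(t^\beta+\tau u^\beta))=O(a\eta t^2u^{\beta-2})$.

Next, $EW=a(\phi(0)+O(u))\ge a/4$ when $t_0$ is small and $M_0$ is large. The statistic $W$ is an average of terms of size $O(1/(u^d\det A))$ and variance $O(a/(u^d\det A))$. Since $nau^d\det A\ge n/m$, Bernstein's inequality gives $P(W<0)\le n^{-c\Lambda}$. Hence $EW_-\le n^{C-c\Lambda}$. Taking a positive part does not increase variance, so
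$$R(x)\lesssim a^2\big[\eta^2t^{2\beta}+\eta^2t^4M^{-2(\beta-2)/d}+\nu/(Mt^d)\big]+\mu.$$
Choose the largest $t\le t_0$ at which neither of the first two terms in the bracket exceeds the third. This gives (b).

In both parts $t\ge n^{-C}$ and $\det A\gtrsim1/n$. Regularity follows from the last condition in Definition 3.2. ∎

In part (b), the correction $W$ is positive because $f(x)$ is known to be positive. Near a simple minimum the slope of $f$ may be known even though its height is not. An asymmetric kernel can then be made to underestimate $f(x)$, so that the correction is again positive.

**LEMMA 3.2.** *Let $d=1$, $q\lesssim1$, $mqr^3=1$ and $0<z\lesssim r$. Put $u=\Gamma r^3/z^2$, where the constant $\Gamma$ is sufficiently large in terms of the implicit constants. Suppose that $u\lesssim1$ and*
$$g(x+y)\lesssim q(r^2+y^2)\ \text{ for }|y|\le u,\qquad g'(x)\ge qz/2,\qquad\zeta:=\frac{u^{\beta-1}}{qz}\le\frac1\Gamma.$$
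*Then some regular statistic has*
$$R(x)\lesssim(qr^2)^2\nu^{4/5}\zeta^{2/5}+\mu qr^2/z+\mu.$$

Proof. For large $\Gamma$ we have $u\ge\max(r,z)$, hence $u^{\beta-2}\le q$. So $(qr^2,r)$ and $(qu^2,u)$ are windows. By (3.3), $f\lesssim qr^2$ within distance $r$ of $x$, while $f\lesssim qu^2$ and $|f''|\lesssim q$ within distance $u$.

On subintervals of $[x-u,x+u]$ we have $|P_f-P_g|\lesssim(qu^3/m)^{1/2}$. Lemma 2.1, applied to $(f-g)(x+u\,\cdot)$, gives
$$|f'(x)-g'(x)|\lesssim(q/(mu))^{1/2}+u^{\beta-1}\lesssim qz\,\Gamma^{-1/2}.$$
Thus $f'(x)\ge qz/4$.

Let $C_1$ be a large constant. For $t\le t_0z$, with $t_0$ small enough, we have $t\le r$, and
$$\kappa(y)=(2t)^{-1}(1-C_1y/z)1_{\{|y|\le t\}}$$
is a probability density. Put $\mathcal L(p)=p(0)-\int\kappa p$. Then $\mathcal L(1)=0$, $\mathcal L(y)=C_1t^2/(3z)$, and $|\mathcal L(y^j)|\le t^j$ for $j\ge2$. We can fix $C_1$, independently of $\Gamma$, so that
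$$\mathcal L(f(x+\cdot))\ge(C_1/12-C)qt^2\ge2qt^2.$$

Since $|\mathcal L((y/u)^j)|\lesssim t^2/(zu)$, there is a function $w$ on $[-u,u]$ with $|w|\lesssim t^2/(zu^2)$ and $\int wp=\mathcal L(p)$ for all $p$ of degree at most $k$. Put
$$S=n^{-1}\sum\kappa(X_i-x),\qquad W=n^{-1}\sum w(X_i-x),\qquad T=S+W_+.$$
The bias of $S+W$ is $EW-\mathcal L(f(x+\cdot))=O(t^2u^{\beta-1}/z)=O(qt^2\zeta)$. In particular $EW\ge qt^2$ for large $\Gamma$.

As $z^2u=\Gamma/(mq)$, the terms of $W$ have size $O(mqt^2)$ and variance $O(mq^2t^4)$. Bernstein's inequality again gives $P(W<0)\le n^{-c\Lambda}$. Also $n\mathrm{Var}\,T\lesssim qr^2/t+mq^2t^4\lesssim qr^2/t$. Therefore
$$R(x)\lesssim q^2t^4\zeta^2+\mu qr^2/t+\mu.$$
Take $t=\min\{t_0z,\ r(\nu/\zeta^2)^{1/5}\}$. Since $z^2\gtrsim1/m$, we have $t\ge n^{-C}$. Together with $|w|\lesssim1/u$, this shows that $T$ is regular. ∎

## 4. SMOOTHNESS UP TO FOUR

In this section $\beta\le4$. Let $H$ be the Hessian of $g$, let $|H|=(H^2)^{1/2}$, and put
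$$J_a(x)=\det\big(\mathrm{Id}+a^{2/\beta-1}|H(x)|\big).$$
This determinant measures how much a window must be squeezed to fit in the region where $g\lesssim a$. Because odd Taylor terms cancel,

$$0\le g(x+y)\le g(x+y)+g(x-y)=2g(x)+y^{T}H(x)y+O(|y|^\beta).\tag{4.1}$$

**LEMMA 4.1.** *For a large constant $C_2$ and every $a>0$, the map $\Phi(x)=C_2x+a^{2/\beta-1}\nabla g(x)$ is injective on $\{g\le a\}$, and $\det D\Phi\ge J_a$ there.*

Proof. Taking $|y|=a^{1/\beta}$ in (4.1) shows that the eigenvalues of $a^{2/\beta-1}H$ are at least $-C$ on $\{g\le a\}$. The determinant bound follows if $C_2\ge2C+1$.

Let $x\pm re$ be two points of $\{g\le a\}$, with $|e|=1$ and $r>0$. Write
$$\psi(s)=g(x+se)+g(x-se)=\Psi(s^2).$$
For $s_1\ge s_2\ge0$,
$$|\psi''(s_1)-\psi''(s_2)|\lesssim(s_1^2-s_2^2)^{\beta/2-1}.$$
For $\beta\le3$ this holds because $(s_1-s_2)^2\le s_1^2-s_2^2$. For $3<\beta\le4$, evenness gives $|\psi'''(s)|\lesssim s^{\beta-3}$, and $s_1^{\beta-2}-s_2^{\beta-2}\le(s_1^2-s_2^2)^{\beta/2-1}$.

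Since $\Psi'(s^2)=\frac12\int_0^1\psi''(ts)\,dt$, the derivative $\Psi'$ is Hölder continuous with exponent $\beta/2-1$. Hence
$$0\le\Psi(r^2+a^{2/\beta})\le2a+\Psi'(r^2)a^{2/\beta}+Ca.$$
So $a^{2/\beta-1}\Psi'(r^2)\ge-C$, and for large $C_2$
$$e\cdot\big(\Phi(x+re)-\Phi(x-re)\big)=2r\big(C_2+a^{2/\beta-1}\Psi'(r^2)\big)>0.\quad∎$$

The next proof localizes in the manner of Fefferman and Phong [4].

**PROPOSITION 4.1.** *For each fixed $0<\theta<1$, uniformly in $g\in\mathcal F$,*
$$\int_{\{g>0\}}J_{g(x)}(x)^\theta\,dx\le C_\theta.$$

Proof. Write $J(x)=J_{g(x)}(x)$ and
$$\ell(x)=\max_{0\le j\le k}|D^jg(x)|^{1/(\beta-j)}\lesssim1.$$
Put $r=\max\{g(x)^{1/\beta},\|H(x)\|^{1/(\beta-2)}\}$. By (4.1), $g\lesssim r^\beta$ on $x+rU$, so Lemma 2.1 gives $\ell(x)\lesssim r$. Consequently

$$J(x)\ge(r^\beta/g(x))^{1-2/\beta}\gtrsim(\ell(x)^\beta/g(x))^{1-2/\beta}.\tag{4.2}$$

Fix $z$ with $g(z)>0$, and write $\ell=\ell(z)$. By Taylor's formula, $|D^jg|\lesssim\ell^{\beta-j}$ within any distance $O(\ell)$ of $z$, and $\ell(x)\asymp\ell$ on the ball $V_z=z+c\ell U$ if $c$ is small.

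Let $a\lesssim\ell^\beta$, $x\in V_z$ and $g(x)\le a$. Nonnegativity of $g$ gives $|\nabla g(x)|\le a/s+Cs\ell^{\beta-2}$ for $s\lesssim\ell$. With $s=a^{2/\beta}/\ell$ this becomes
$$a^{2/\beta-1}|\nabla g(x)|\lesssim\ell+\ell\,(a/\ell^\beta)^{4/\beta-1}\lesssim\ell.$$
So $\Phi$ maps $V_z\cap\{g\le a\}$ into a set of diameter $O(\ell)$. Lemma 4.1 and the area formula yield
$$\int_{V_z\cap\{g\le a\}}J_a\lesssim\ell^d.$$
On $\{a/2<g\le a\}$ we have $J\asymp J_a$. By (4.2),
$$\int_{V_z\cap\{a/2<g\le a\}}J^\theta\lesssim(a/\ell^\beta)^{(1-2/\beta)(1-\theta)}\ell^d.$$
Summing over dyadic $a\lesssim\ell^\beta$ gives $\int_{V_z\cap\{g>0\}}J^\theta\le C_\theta|V_z|$.

By Vitali's lemma, $\{g>0\}$ is covered by countably many balls $V_z$ whose concentric fifths are disjoint. They lie in a bounded set, so their total volume is $O(1)$. ∎

**PROPOSITION 4.2.** *If $\beta\le4$, every $g\in\mathcal F$ has a tuned estimator.*

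Proof. For $a\ge g(x)$, $a>0$, put
$$A=a^{1/\beta}\big(\mathrm{Id}+a^{2/\beta-1}|H(x)|\big)^{-1/2}.$$
By (4.1), $g\lesssim a$ on $x+AU$. The quantity $M=ma^{1+d/\beta}J_a^{-1/2}$ is continuous and increasing in $a$. Choose the least $a\ge g(x)$ for which $M\ge1$. Then $a=g(x)$ or $M=1$.

For $a\lesssim1$ we have $J_a\lesssim a^{(2/\beta-1)d}$, so the chosen $a$ is at most $g(x)+Cm^{-2/(d+2)}$. Moreover,
$$\frac{\|A\|^d}{\det A}\le J_a^{1/2}\lesssim\min\{a^{d/\beta-d/2},\,ma^{1+d/\beta}\}\le m^{d(1-2/\beta)/(d+2)}\le n^{d/(2d+4)}.$$
Thus $(a,A)$ is a window. Use Lemma 3.1(a) if $M<M_0$, and Lemma 3.1(b) otherwise. In both cases
$$\begin{aligned}R(x)&\lesssim a^2(\nu/M)^\omega+\nu^{4/(d+4)}a^2M^{-2\beta/(d+4)}+\mu\\&=(\mu a)^\omega J_a^{\omega/2}+\nu^{4/(d+4)}m^{-\gamma}a^{2(4-\beta)/(d+4)}J_a^{\beta/(d+4)}+\mu.\end{aligned}$$

The powers of $a$ are nonnegative, and those of $J_a$ are at most $4/5$. On $\{g>0\}$ we have $J_a\le J_{g(x)}$. On $\{g=0\}$ the gradient vanishes, so $H=0$ and $J_a=1$ almost everywhere. Proposition 4.1 with $\theta=4/5$ now gives (3.2). ∎

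## 5. HIGHER SMOOTHNESS ON THE LINE

The decomposition into intervals of monotonicity, enlarged so that Rolle's theorem applies, is taken from Ghisi and Gobbino [6].

**PROPOSITION 5.1.** *If $d=1$ and $\beta>4$, every $g\in\mathcal F$ has a tuned estimator.*

Proof. *Step 1: intervals.* Let $I$ be a component of $\{g'\ne0\}$, with left endpoint $x_I$. Let $\ell_I\ge|I|$ be the infimum of the lengths $\ell$ for which $[x_I,x_I+\ell]$ contains $k$ zeros of $g'$. The intervals $(x_I,x_I+\ell_I)$ lie in $\Omega$. No point belongs to $k$ of them, since their left endpoints are zeros of $g'$. Hence $\sum\ell_I\le2k$.

By Rolle's theorem, each of $g',\dots,g^{(k)}$ vanishes somewhere in $[x_I,x_I+2\ell_I]$. Therefore
$$|g^{(j)}(y)|\lesssim(\ell_I+\mathrm{dist}(y,I))^{\beta-j},\qquad1\le j\le k.$$

When working on $I$, translate and reflect so that $I=(0,|I|)$ and $g$ increases on $I$. Write $z$ for the coordinate of $x$, and put $\ell=\ell_I$, $p=\ell^{\beta-4}$ and $q=g''(0)$. Then $0\le q\lesssim\ell^{\beta-2}$, and for all $y$

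$$g(y)\le g(y)+g(-y)\lesssim g(0)+qy^2+py^4+|y|^\beta.\tag{5.1}$$

*Step 2: windows.* For $x\in I$ and $a\ge g(x)$, put
$$r(a)=\min\Big\{a^{1/\beta},\ \max\big(z,\ \min\{(a/q)^{1/2},(a/p)^{1/4}\}\big)\Big\},$$
where $a/0=\infty$. Then $g\lesssim a$ within distance $r=r(a)$ of $x$. If $r\le z$, this follows from Lemma 2.1 and the bound $g\le a$ on $[z-r,z]$. If $r>z$, it follows from (5.1).

Almost every other $x\in\Omega$ is a non-isolated zero of $g'$. There $g',\dots,g^{(k)}$ all vanish, and the same conclusion holds with $r(a)=a^{1/\beta}$. On the remaining null set use the zero statistic.

Choose the least $a\ge g(x)$ with $M=ma\,r(a)\ge1$. Since $r(a)\gtrsim\sqrt a$ for $a\lesssim1$, we have $a\le g(x)+Cm^{-2/3}$, and $(a,r)$ is a window.

*Step 3: the easy points.* If $M\ge M_0$, then $a=g(x)$, and Lemma 3.1(b) gives
$$R(x)\lesssim\mu+(\mu a)^\omega+\nu^{4/5}a^2(ma^{1+1/\beta})^{-2\beta/5}.$$
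Since $ma^{1+1/\beta}\ge1$ and $\beta>4$, the last term is at most $\nu^{4/5}m^{-2\beta/(\beta+1)}\le\nu^{4/5}m^{-\gamma}$.

If $M<M_0$, Lemma 3.1(a) gives

$$R(x)\lesssim\nu^{4/5}a^2,\qquad a\asymp1/(mr).\tag{5.2}$$

Put $r_0=(mq)^{-1/3}$ and $r_1=(mp)^{-1/5}$. From $a\le\max(r^\beta,qr^2,pr^4)$ and $mar\ge1$ we get $r\ge\min\{m^{-1/(\beta+1)},r_0,r_1\}$. If $m\ell^{\beta+1}\le1$, this implies $r\gtrsim m^{-1/(\beta+1)}$. The same bound holds if $r=a^{1/\beta}$. In these two cases (5.2) is $O(\nu^{4/5}m^{-\gamma})$.

It remains to treat the intervals with $m\ell^{\beta+1}>1$ and, in each of them, the set $I'$ on which $M<M_0$ and $r<a^{1/\beta}$. It suffices to arrange that

$$\int_{I'}R\lesssim\ell\,(\nu^{4/5}m^{-\gamma}+\mu\log n),\tag{5.3}$$

because $\sum\ell_I\lesssim1$.

*Step 4: flat minima.* On $I'$ we have $r\ge z$ and $a\le\max(qr^2,pr^4)$, so $r\ge\max\{z,\min(r_0,r_1)\}$. Let $\varepsilon$ be a small constant. Use (5.2) on all of $I'$ if $r_0\ge\varepsilon r_1$, and on $I'\cap\{z\ge r_1\}$ otherwise. The integral of $a^2$ over these points is at most a constant times

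$$m^{-2}/r_1=\ell^{2\beta+1}(m\ell^{\beta+1})^{-9/5}.\tag{5.4}$$

*Step 5: simple minima.* Suppose that $r_0<\varepsilon r_1$ and that $I''=I'\cap\{z<r_1\}$ is not empty. Put $z_*=(q/p)^{1/2}\lesssim\ell$. Then $r_0^3z_*^2=r_1^5$, so $r_1\le\varepsilon^{3/2}z_*$.

On $I''$ we have $g(0)\le g(z)\le a\lesssim1/(mr_0)=qr_0^2$. By (5.1),
$$g(y)\lesssim q(r_0^2+y^2)\qquad\text{for }|y|\le z_*,$$
with a constant independent of $\varepsilon$. Since $z_*^\beta\lesssim qz_*^2$, Lemma 2.1 gives $|g'''|\lesssim q/z_*$ there. For small $\varepsilon$ it follows that $g''\ge q/2$ on $[0,r_1]$. Thus $g'(z)\ge qz/2$ and $g(z)\ge qz^2/4$ on $I''$. The latter inequality forces $z\lesssim r_0$.

Put
$$\Delta=C_3\max\big\{(r_0^3/z_*)^{1/2},\ (r_0^{3\beta-3}/q)^{1/(2\beta-1)}\big\}.$$
For $z\le\Delta$ use (5.2). If $z>\Delta$ and $C_3$ is large, then $u=\Gamma r_0^3/z^2\le z_*/2$ and $u^{\beta-1}/(qz)\le\Gamma^{-1}(\Delta/z)^{2\beta-1}$. So Lemma 3.2 applies, with $r=r_0$. Because $2(2\beta-1)/5>1$ and $\Delta\gtrsim m^{-1/2}$, integration gives
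$$\int_{I''}R\lesssim\nu^{4/5}(qr_0^2)^2\Delta+\mu qr_0^2\log n+\mu\ell.$$
Here $qr_0^2\lesssim\ell^\beta\lesssim\ell$.

The first entry in $\Delta$, multiplied by $(qr_0^2)^2$, equals $m^{-2}(r_0z_*)^{-1/2}$. This is at most (5.4), since $r_1^2=r_0^{6/5}z_*^{4/5}\le r_0z_*$. The second entry gives

$$m^{-\gamma_1}q^{(\beta-2)/(6\beta-3)}\lesssim\ell^{2\beta+1}(m\ell^{\beta+1})^{-\gamma_1},\qquad\gamma_1=\frac{11\beta-7}{6\beta-3}.\tag{5.5}$$

Now $\gamma_1\ge2\beta/(\beta+1)$ for $4<\beta\le9$, because $\beta^2-10\beta+7\le0$ there. Also $\gamma_1\ge9/5$ for $\beta\ge8$. Hence $\gamma_1\ge\gamma$. As $m\ell^{\beta+1}>1$ and $\gamma(\beta+1)\le2\beta$, both (5.4) and (5.5) are
$$\lesssim\ell^{2\beta+1}(m\ell^{\beta+1})^{-\gamma}\lesssim\ell\,m^{-\gamma}.$$
This proves (5.3). ∎

## 6. PERFORMANCE OF THE DATA-BASED ESTIMATORS

The fixed $g$ will now be replaced by the pilot. A second step restores unit mass without increasing the order of the bias.

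**THEOREM 6.1.** *Suppose that $\beta\le4$ or $d=1$. For $n^{-1/d}\le h\le1$,*
$$b_n^*(h)\lesssim h^\beta+h^2(\log n/n)^\alpha.$$

Proof. Put $v=1/(nh^d)$ and $b=h^\beta+h^2m^{-\alpha}$. It suffices to construct, for every $h\ge n^{-1/d}$, a density-valued estimator from $3n$ observations with $\mathrm{IB}\lesssim b$ and $\mathrm{IVAR}\lesssim v$. One then replaces $n$ by $\lfloor n/3\rfloor$ and $h$ by $Ch$.

If $h\ge n^{-1/(2\beta+d)}$, project $\hat f_K$ in $L^2$ onto the densities on $\Omega$, as in [5]. The projection is a contraction fixing $f$, so it increases neither MISE nor IVAR. Thus $\mathrm{IB}^2\le\mathrm{MISE}\lesssim h^{2\beta}$.

Otherwise take $\mu=b^2h^d$. This is increasing in $h$, and (2.1) gives $b\le2h^\beta$ at $h=n^{-1/(2\beta+d)}$. So (3.1) holds, and $b^2\le4v\le4$. Furthermore,
$$\mu^\omega\le b^2,\qquad\nu^{4/(d+4)}m^{-\gamma}=\big[b^8(h^2m^{-\alpha})^{2d}\big]^{1/(d+4)}\le b^2.$$
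Let $T$ be tuned to $g$, by Proposition 4.2 or 5.1, and let $f\sim g$. By (3.2) with $\delta=L$, the estimator $T$ has $\mathrm{IB}\lesssim b$ and $\mathrm{IVAR}\lesssim v$.

The mass $Z=\int T$ satisfies $|EZ-1|\lesssim b=o(1)$. By regularity, changing one observation changes $Z$ by $O(n^{-1+d/(2d+4)}\log n)$. The bounded differences inequality gives
$$P(|Z-1|>1/2)\le2\exp\big(-cn^{2/(d+2)}/\log^2n\big).$$
On this event replace $T$ by $F$. Since $T\le n^C$, the bounds on IB and IVAR persist, and now $|Z-1|\le1/2$ always.

With an independent copy $(T',Z')$, define
$$\widetilde T_g=\frac12\Big[\frac{Z+1-Z'}{Z}\,T+\frac{Z'+1-Z}{Z'}\,T'\Big].$$
This is a probability density. Its mean is $ET+(1-EZ)E(T/Z)$, so its IB is $O(b)$. Also
$$E\|(1-Z')T/Z\|_2^2\le4E(1-Z')^2\,E\|T\|_2^2\lesssim b^2+v\lesssim v,$$
so its MISE is $O(v)$.

Finally, compute $\hat g$ from the remaining $n$ observations and use $\widetilde T_{\hat g}$. Its IB is at most the mean conditional IB, and its IVAR is at most the mean conditional MISE. The event $\hat g\not\sim f$ contributes at most $n^{C-c\Lambda}$ to each. ∎

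**THEOREM 6.2.** *Suppose that $\beta\le4$ or $d=1$, and let $K$ be a higher order kernel. Let $h\to0$ with $h^{\beta-2}(n/\log n)^\alpha\to\infty$; for $\beta\le4$ this means $nh^d/\log n\to\infty$. Then there are nonnegative estimators $\tilde f$ such that, uniformly in $f\in\mathcal F$,*
$$\mathrm{IB}(\tilde f)\le\mathrm{IB}(\hat f_K)+o(h^\beta),\qquad\mathrm{IVAR}(\tilde f)\le(1+o(1))\,\mathrm{IVAR}(\hat f_K).$$

Proof. Put $v=1/(nh^d)$. Uniformly in $f$, we have $\mathrm{IVAR}(\hat f_K)=v\|K\|_2^2(1+o(1))$ and $\mathrm{Var}\,\hat f_K(x)\lesssim v(f(x)+h)$.

For those $n$ with $v\le h^{2\beta-1/2}$, take $\tilde f=(\hat f_K)_+$. The variance does not increase. The absolute bias increases by at most $E(\hat f_K)_+-(E\hat f_K)_+$, which vanishes outside a bounded set. Where $f\le h$, this difference is at most the standard deviation, which is $O(h^{\beta+1/4})$. Where $f>h$, we have $E\hat f_K\ge f/2$, and the difference equals
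$$E(\hat f_K)_-\le\mathrm{Var}\,\hat f_K/E\hat f_K\lesssim v=o(h^\beta).$$

For the other $n$ we have $h^{2\beta}=o(v)$. By (2.1), $nh^d/\log n\to\infty$. Fix $\varepsilon\in(0,1/2)$ and $\delta>0$, and put $\mu=h^{2\beta+d}$. Compute the pilot $g$ from $\lfloor\varepsilon n\rfloor$ observations. On $\{g>\delta\}$, let $\tilde f$ be the positive part of the kernel estimator based on all the other observations. Elsewhere, let it be the estimator tuned to $g$, based on $\lfloor\varepsilon n\rfloor$ of those observations. Condition (3.1) holds for this sample size.

Condition on a pilot with $g\sim f$. On $\{g>\delta\}$ we have $f\ge\delta/2$. By Bernstein's inequality, truncation changes the mean there by less than any fixed power of $1/n$. On $\{g\le\delta\}$ apply (3.2), noting that $\mu^\omega=h^{2\beta}$ and
$$\nu^{4/(d+4)}m^{-\gamma}=h^{2\beta}(h^{\beta-2}m^\alpha)^{-2d/(d+4)}=o(h^{2\beta}).$$
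Conditionally, therefore,
$$\begin{aligned}\mathrm{IB}(\tilde f)&\le\mathrm{IB}(\hat f_K)+(C\delta^{\omega/2}+o(1))h^\beta,\\\mathrm{IVAR}(\tilde f)&\le(1-\varepsilon)^{-1}\mathrm{IVAR}(\hat f_K)+(C\varepsilon^{-1}\delta^\omega+o(1))v.\end{aligned}$$

Averaging over the pilot adds $O(h^{2\beta})=o(v)$ to IVAR, and the event $g\not\sim f$ is negligible as before. Let $n\to\infty$, then $\delta\to0$, then $\varepsilon\to0$, and take a diagonal sequence. ∎

## 7. THE PRICE OF NONNEGATIVITY BEYOND FOUR

**DEFINITION 7.1.** For $\theta=(\theta_0,\theta')\in R\times R^d$, put
$$Q_\theta(y)=|y|^4+|y|^2+\theta'\cdot y+\theta_0,\qquad\Theta=\{\theta:\ |\theta|\le1,\ Q_\theta\ge0\text{ on }R^d\}.$$
The set $\Theta$ is compact and convex. It contains the ball $\Theta_0$ with center $(1/2,0)$ and radius $1/4$, and $Q_\theta(y)\gtrsim1+|y|^4$ for $\theta\in\Theta_0$.

**LEMMA 7.1.** *If $p$ is a polynomial of degree at most $D\ge1$ and $\mathrm{dist}(\theta,\Theta)\le D^{-2}$, then $|p(\theta)|\lesssim D^{d+1}\|p\|_{L^2(\Theta)}$.*

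Proof. Markov's inequality for convex bodies states that $\sup_\Theta|\nabla p|\le CD^2\sup_\Theta|p|$ (Wilhelmsen [15]). Iterating it in the Taylor series gives $|p(\theta)|\lesssim\sup_\Theta|p|$. It also shows that $|p|$ is at least half its maximum on a subset of $\Theta$ of volume $cD^{-2(d+1)}$. ∎

**LEMMA 7.2.** *Let $nar^d\lesssim1$, and write $y=(x-x_0)/r$. For $|\theta|\le1$, let $f_\theta$ be functions with integral one that depend affinely on $\theta$. Suppose that*

(i) *$f_\theta(x)=aQ_\theta(y)$ for $|y|\le1$, and $f_\theta(x)\ge0$ wherever $Q_\theta(y)\ge0$;*

(ii) *$n\int(f_\theta-f_\vartheta)^2/f_\vartheta\lesssim1$ for $|\theta|\le1$ and $\vartheta\in\Theta_0$, where $0/0=0$.*

*Then, for every statistic $T\ge0$, every $x$ with $|x-x_0|\le r/4$, and all $\lambda>0$ below a small constant,*
$$\int_\Theta\big[(E_\theta T-f_\theta(x))^2+\lambda\mathrm{Var}_\theta T\big]d\theta\gtrsim a^2\lambda^{4/(d+4)}|\log\lambda|^{-2d-2}.$$

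Proof. Denote the integral by $a^2\mathcal R$. We may assume that $\mathcal R\le\lambda^{4/(d+4)}$. Then for some $\vartheta\in\Theta_0$
$$s^2:=a^{-2}E_\vartheta T^2\lesssim1+\mathcal R/\lambda\lesssim\lambda^{-d/(d+4)}.$$
Put $\xi_\theta=f_\theta/f_\vartheta-1$ and
$$P(\theta)=a^{-1}E_\vartheta\Big[T\prod_i(1+\xi_\theta(X_i))\Big],\qquad|\theta|\le1.$$
On $\Theta$ this equals $E_\theta T/a$.

Expand the product in elementary symmetric functions of the centered variables $\xi_\theta(X_i)$. The $j$-th of these has degree at most $j$ in $\theta$, and by (ii) its second moment is at most $C^j/j!$. Let $D=\lceil|\log\lambda|\rceil$. Dropping the terms with $j>D$ changes $P$ by at most
$$s\sum_{j>D}(C^j/j!)^{1/2}\le\lambda.$$
With $z=(x-x_0)/r$, the function $P(\theta)-Q_\theta(z)$ has norm at most $\mathcal R^{1/2}$ in $L^2(\Theta)$. Lemma 7.1 therefore gives

$$|P(\theta)-Q_\theta(z)|\lesssim D^{d+1}(\mathcal R^{1/2}+\lambda)\qquad\text{if }|\theta|\le1,\ \mathrm{dist}(\theta,\Theta)\le D^{-2}.\tag{7.1}$$

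Subtracting from $|y|^4+|y|^2$ its tangent plane at $z$ gives $Q_{\theta_z}$, where
$$\theta_z=\big(|z|^2+3|z|^4,\ -(2+4|z|^2)z\big).$$
We have $|\theta_z|<0.6$, $Q_{\theta_z}(z)=0$ and $Q_{\theta_z}(y)\ge|y-z|^2$. In particular $\theta_z\in\Theta$.

Take $t=c_1\lambda^{1/(d+4)}$ and $\theta=\theta_z-(t^2,0)$, so that $Q_\theta(z)=-t^2$. The function $f_\theta$ can be negative only where $|y-z|<t$, and there it is at least $-at^2$. The product defining $P(\theta)$ is nonnegative unless some observation falls in $\{f_\theta<0\}$. Since $T\ge0$, the Cauchy–Schwarz inequality gives
$$P(\theta)\ge-s\Big[n(1+C/n)^{n-1}\int_{\{f_\theta<0\}}\frac{f_\theta^2}{f_\vartheta}\Big]^{1/2}\ge-Cs\,t^{2+d/2}\ge-t^2/2$$
when $c_1$ is small. For small $\lambda$ we have $t^2\le D^{-2}$, so (7.1) yields $t^2\lesssim D^{d+1}(\mathcal R^{1/2}+\lambda)$. The term $D^{d+1}\lambda$ is $o(t^2)$, and the result follows. ∎

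**THEOREM 7.1.** *Let $\beta>4$ and $d\ge1$. For $n^{-1/d}\le h\le1$,*
$$b_n^+(h)\gtrsim h^\beta+h^2n^{-\alpha}(\log n)^{-(d+1)(d+4)/d}.$$

Proof. We first show that every nonnegative estimator satisfies, for small $\lambda$,

$$\sup_{f\in\mathcal F}(\mathrm{IB}^2+\lambda\,\mathrm{IVAR})\gtrsim n^{-\gamma}\lambda^{4/(d+4)}|\log\lambda|^{-2d-2}.\tag{7.2}$$

Let $\chi$ be smooth with $1_U\le\chi\le1_{2U}$, and let $\varepsilon$ be a small constant. Two families of the form $f=G+(1-\int G)F$ are used.

*Many low bumps.* Let $r=n^{-1/(\beta+d)}$ and $a=\varepsilon r^\beta$. Choose $N\asymp r^{-d}$ points $x_j\in[-1/2,1/2]^d$ at mutual distances at least $5r$, and put
$$G(x)=a\sum_j(\chi Q_{\theta^j})\big((x-x_j)/r\big).$$
Then $f\in\mathcal F$ whenever all $\theta^j$ lie in $\Theta$. With the other parameters fixed in $\Theta$, the family indexed by $\theta^j$ satisfies (i). It also satisfies (ii), the integral there being $O(ar^d+(ar^d)^2)$.

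Apply Lemma 7.2 to $T=\hat f(x)$ for $|x-x_j|\le r/4$. Average over the other parameters, integrate in $x$, and sum over $j$. This gives (7.2) with $Nr^da^2\asymp n^{-2\beta/(\beta+d)}$ in place of $n^{-\gamma}$.

*One flat minimum, for $d=1$.* Let $r=n^{-1/5}$, $a=\varepsilon r^4$ and
$$G(x)=a\chi(4x)Q_\theta(x/r)=\varepsilon\chi(4x)\big(x^4+r^2x^2+\theta'r^3x+\theta_0r^4\big).$$
Again $f\in\mathcal F$ for $\theta\in\Theta$, and (i) holds. The integral in (ii) is at most
$$Car\int\frac{1+y^2}{1+y^4}\,dy+Cr^6\lesssim\frac1n.$$
Lemma 7.2 now gives the factor $ra^2\asymp n^{-9/5}$. The two families together prove (7.2).

By Proposition 2.1 and (2.1), only the case $h\le n^{-1/(\beta+d)}$ of the theorem needs proof. Then $v=1/(nh^d)$ lies between $n^{-\beta/(\beta+d)}$ and $1$. Put
$$A_n=n^{-\gamma}(\log n)^{-2d-2},\qquad\lambda=(c_2A_n/v)^{(d+4)/d}.$$
Since $\gamma>\beta/(\beta+d)$, we have $\lambda\to0$ and $|\log\lambda|\asymp\log n$. Also $\lambda v=c_2A_n\lambda^{4/(d+4)}$. If $\sup\mathrm{IVAR}\le v$ and $c_2$ is small, (7.2) gives
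$$\sup\mathrm{IB}^2\gtrsim A_n^{(d+4)/d}v^{-4/d}=h^4n^{-2\alpha}(\log n)^{-2(d+1)(d+4)/d}.$$
The term $h^\beta$ comes from Proposition 2.1. ∎

**COROLLARY 7.1.** *Let $\beta>2$.*

(a) *In every dimension, $b_n^+(h)\asymp b_n(h)$ uniformly over $(\log n/n)^{1/d}\le h\le1$ if and only if $\beta\le4$. The same holds for $b_n^*$.*

(b) *If $\beta>4$, the interval $\alpha/(\beta-2)<s<1/d$ is not empty. For each $s$ in it, $b_n^+(n^{-s})/b_n(n^{-s})$ grows at least like a positive power of $n$.*

(c) *If $d=1$ and $0<s<1$, then $b_n^+(n^{-s})$ and $b_n^*(n^{-s})$ both equal $n^{-\rho+o(1)}$, with $\rho$ given by (1.1).*

Proof. Part (b) follows from (2.1), Proposition 2.1 and Theorem 7.1, and it gives the necessity in (a). If $\beta\le4$ and $nh^d\ge\log n$, then $h^2(\log n/n)^\alpha\le h^\beta$, so Theorem 6.1 gives the sufficiency.

For $\beta>4$, part (c) combines Theorems 6.1 and 7.1. For $\beta\le4$ it follows from (a), since the minimum in (1.1) is then $\beta s$. ∎
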